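# The Price of Recursion: A Sharp Wasserstein Bound for Unbiased Learners Trained on Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models degrade when each is trained only on samples from its predecessor. Shumailov et al. bounded the expected squared Wasserstein error of this process below by $\tau\operatorname{Tr}\Sigma$, where $\Sigma$ is the covariance of the real data and $\tau$ is the sum of the reciprocal sample sizes. How far can this bound be raised? We answer this for learners that are unbiased for the mean and covariance of every input distribution. All such learners have risk at least $\tau\operatorname{Tr}\Sigma+\Delta$. The new term $\Delta$ is given by the roots of an explicit polynomial and has order $\sum_k\lambda_k\min\{1,(k-1)\tau\}$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$. It can exceed the old term by a factor proportional to the dimension. For Gaussian real data the bound is sharp, including its constant. With $M$ samples in each of $n$ generations, an unbiased learner tuned to $\Sigma$ attains it within a factor $1+O(1/n+1/M)$, uniformly over the dimension and the spectrum. Ordinary Gaussian fitting attains it within an additive $4\tau\operatorname{Tr}\Sigma$.

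## 1 Introduction

The output of one generative model increasingly becomes the training data of another. Shumailov et al. [1, 2] named the resulting degradation *model collapse*. Their most general estimate concerns models of arbitrary shape on $\mathbb R^N$ that preserve the mean and covariance on average. If generation $i$ supplies $M_i$ samples, and the fitting noise is uncorrelated with the sample mean, then the real distribution $p_0$ and the $n$th model $p_n$ satisfy

$$
\mathbb E\,W_2^2(p_0,p_n)\ge\tau\operatorname{Tr}\Sigma,\qquad \tau=\sum_{i=0}^{n-1}\frac1{M_i}.\tag{1}
$$

The proof follows the random walk of the mean and discards the error in the covariance. That error is harder to control, since its fluctuations depend on higher moments, which the learner is free to choose. Could a well-designed learner make it negligible?

We find that in high dimension it generally cannot, if the learner is unbiased on every input distribution. For isotropic data and a constant sample size $M$, bound (1) leaves room for about $M$ useful generations. We show that there are only about $M/N$. For Gaussian real data we also identify the smallest possible risk, up to a relative error $O(1/n+1/M)$.

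Section 2 reviews earlier work and Section 3 defines the learners. Section 4 proves the lower bound and constructs the learners that approach it. Section 5 evaluates the bound on examples. Our contributions are:

- a lower bound $\tau\operatorname{Tr}\Sigma+\Delta$ for all unbiased learners, requiring only second moments;
- for Gaussian real data, an unbiased learner that asymptotically attains this bound, and a proof that ordinary Gaussian fitting does so whenever $\Delta\gg\tau\operatorname{Tr}\Sigma$;
- related lower bounds for learners that rescale or shrink the sample covariance, including histograms and Gaussian mixtures fitted by EM.

## 2 Related work

### 2.1 Rates of model collapse

For recursive Gaussian fitting, the covariance tends to zero almost surely [2, 3], and does so exponentially fast [4]. Suresh et al. [5] give an explicit rate in one dimension, where collapse takes about $M$ generations. Ott [6] shows that the Wasserstein distance converges almost surely. Xu et al. [7] extend the analysis of superlinear sample schedules to other parametric estimators.

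When fresh real data are available, He et al. [8] compute the limiting Frobenius error of a weighted Gaussian covariance estimator. Turgeman and Tirer [9] characterise Wasserstein consistency under data accumulation, and Kanabar and Gastpar [10] prove minimax bounds for discrete distributions. For unbiased learners of arbitrary shape trained only on generated data, we know of no earlier improvement to the order of (1).

### 2.2 Expected characteristic polynomials

The expected determinant of a sample covariance depends only on the population covariance, a fact due to Wilks and van der Vaart [11]. Marcus, Spielman and Srivastava [12] developed the theory of the associated expected characteristic polynomials, and our polynomial is an iterated finite free multiplicative convolution in their sense. We also use the classical ideas of multiplier sequences [13] and of concavity for hyperbolic polynomials [14]. Concavity is needed because the determinant identity fails once a learner adds fitting noise.

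Our construction borrows an idea from random matrix theory: when the noise on the eigenvalues is switched off, they freeze at the roots of the expected characteristic polynomial [15, 16]. We show that a learner can nearly achieve this through its choice of sampling distribution.

## 3 What is an unbiased learner?

Let $p_0$ have mean $\mu$ and covariance $\Sigma\succ0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Fix sample sizes $M_0,\dots,M_{n-1}\ge2$, and put $m_i=M_i-1$ and $M_*=\min_iM_i$.

At generation $i$, given the history $\mathcal F_i$ up to and including $p_i$, we draw $M_i$ independent points from $p_i$. Their sample mean is $\bar X_i$, and their sample covariance, with divisor $m_i$, is $\hat\Sigma_i$. A learner turns these points into a distribution $p_{i+1}$. We write $\mu_i,\Sigma_i$ for the mean and covariance of $p_i$ and assume that they are integrable. The risk is

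$$R=\mathbb E\,W_2^2(p_0,p_n).$$

**Definition 3.1 (Unbiased learner).** A learner is *unbiased* if the following holds at every generation and for every history. Whenever its input is an i.i.d. sample from a finitely supported distribution $q$, the mean and covariance of its output equal those of $q$ in expectation.

The learner may be randomised, use any model class, and be designed with knowledge of $p_0$. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and the unordered sample of generation $i$. By an argument of Halmos [17], recalled in Appendix A.1, every unbiased learner satisfies

$$
\mathbb E[\mu_{i+1}\mid\mathcal G_i]=\bar X_i,\qquad \mathbb E[\Sigma_{i+1}\mid\mathcal G_i]=\hat\Sigma_i.\tag{2}
$$

Definition 3.1 asks more than [1], where unbiasedness is imposed only along the process. Some strengthening is necessary. For Gaussian $p_0$, an oracle that always returns $\mathcal N(\bar X_i,\Sigma)$ meets the assumptions of [1] and has equality in (1), without ever estimating a covariance.

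### 3.1 Two sources of risk

For $A,S\succeq0$, let $\Phi(A,S)=\operatorname{Tr}(A^{1/2}SA^{1/2})^{1/2}$. Gelbrich's inequality [18], valid for any two distributions with finite second moments, gives

$$
W_2^2(p_0,p_n)\ge\|\mu_n-\mu\|^2+\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma_n-2\Phi(\Sigma,\Sigma_n).\tag{3}
$$

Equality holds when both distributions are Gaussian, possibly degenerate.

Put $\epsilon_{i+1}=\mu_{i+1}-\bar X_i$. By (2), we have $\mathbb E\Sigma_i=\Sigma$ and

$$\mathbb E\|\mu_{i+1}-\mu\|^2=\mathbb E\|\mu_i-\mu\|^2+\operatorname{Tr}\Sigma/M_i+\mathbb E\|\epsilon_{i+1}\|^2.$$

Hence every unbiased learner has

$$
R\ge\tau\operatorname{Tr}\Sigma+\sum_{i=1}^n\mathbb E\|\epsilon_i\|^2+2\big(\operatorname{Tr}\Sigma-\mathbb E\,\Phi(\Sigma,\Sigma_n)\big),\tag{4}
$$

with equality if $p_0$ and $p_n$ are Gaussian. The first two terms are the drift of the mean found in [1]. The last is the distortion of the covariance, which we now study.

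## 4 Theoretical results

### 4.1 The optimal risk

Let $e_k$ denote the $k$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a matrix. For integers $m\ge1$, define

$$
b_k(m)=\prod_{j=0}^{k-1}\Big(1-\frac jm\Big),\qquad c_k=\prod_{i=0}^{n-1}b_k(m_i).
$$

Thus $c_0=c_1=1$, $0\le c_k\le e^{-\tau\binom k2}$, and $c_k=0$ for $k\ge M_*$. We need two classical facts, both proved in Appendix A.2.

**Lemma 4.1.**

(a) If $\hat\Sigma$ is the sample covariance of $m+1$ i.i.d. points with covariance $S$, then $\mathbb E\,e_k(A\hat\Sigma)=b_k(m)\,e_k(AS)$ for every matrix $A$.

(b) If a monic complex polynomial $\sum_k\alpha_kt^{N-k}$ has no zero with $\operatorname{Im}t>0$, then neither does $\sum_kb_k(m)\alpha_kt^{N-k}$.

Apply (b) to $\prod_j(t+\lambda_j^2)$ once for each $m_i$. The result has nonnegative coefficients, so its zeros are real and nonpositive. We can therefore define $r_1\ge\dots\ge r_N\ge0$ by

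$$
P(s):=\sum_{k=0}^Nc_k\,e_k(\lambda_1^2,\dots,\lambda_N^2)\,s^k=\prod_{j=1}^N(1+sr_j^2),\tag{5}
$$

and set

$$
\Delta=2\sum_{j=1}^N(\lambda_j-r_j),\qquad L=\tau\operatorname{Tr}\Sigma+\Delta.
$$

**Theorem 4.2 (Lower bound).** For every $p_0$ with covariance $\Sigma$, every unbiased learner has

$$R\ge L+\sum_{i=1}^n\mathbb E\|\epsilon_i\|^2.$$

**Theorem 4.3 (Sharpness).** Let $p_0=\mathcal N(\mu,\Sigma)$.

(a) Gaussian fitting, $p_{i+1}=\mathcal N(\bar X_i,\hat\Sigma_i)$, has $R\le L+4\tau\operatorname{Tr}\Sigma$.

(b) There is an unbiased learner, depending on $\Sigma$ and the sample schedule, with

$$
R\le\Big(1+\frac C{M_*}+\frac C{M_*\tau}\Big)L,
$$

where $C$ is an absolute constant. If $M_i\equiv M$, the factor is $1+C/M+C/n$.

The next estimate, proved in Appendix A.3, gives the size of the improvement.

**Proposition 4.4.** With $\Psi=\sum_k\lambda_k\min\{1,(k-1)\tau\}$, we have $\Psi/20\le\Delta\le4\Psi$.

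The proofs pass from square roots to determinants. Write

$$
\langle g\rangle=\frac1\pi\int_0^\infty g(s)s^{-3/2}\,ds,\qquad u_x(s)=\frac{sx^2}{1+sx^2}.
$$

For $x,y\ge0$, with $0/0=0$, elementary integration gives

$$
\langle\log(1+sx^2)\rangle=2x,\qquad\langle u_x\rangle=x,\qquad\langle u_xu_y\rangle=\frac{xy}{x+y}.\tag{6}
$$

Setting $P_0(s)=\prod_j(1+s\lambda_j^2)$, we obtain

$$
2\Phi(A,S)=\langle\log\det(I+sAS)\rangle,\qquad \langle\log P\rangle=2\sum_jr_j,\qquad\Delta=\Big\langle\log\frac{P_0}P\Big\rangle.\tag{7}
$$

Since $P\le P_0$, it follows that $\sum_jr_j\le\operatorname{Tr}\Sigma$.

### 4.2 Arbitrary unbiased learners

Lemma 4.1(a) describes the effect of sampling. To deal with fitting noise we need the following concavity property.

**Lemma 4.5.** Let $A\succeq0$, and let $a_k=\prod_lb_k(m_l)$ for a finite, possibly empty, list of positive integers $m_l$. Put $f(S)=\sum_ka_ke_k(AS)$. On the positive semidefinite cone, $\log f$ is nonnegative, concave, and nondecreasing for the order $\preceq$.

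*Proof.* On the cone all terms of $f$ are nonnegative and the constant term is $1$, so $f\ge1$.

Fix $S\succeq0$, a real symmetric $V$, and $w$ with $\operatorname{Im}w>0$. Put $Z=wS+V$. For $\operatorname{Im}t>0$, the complex symmetric matrix $tI+A^{1/2}ZA^{1/2}$ has positive definite imaginary part and is therefore invertible. Its determinant $\sum_ke_k(AZ)t^{N-k}$ thus has no zero in the upper half-plane. By Lemma 4.1(b), neither does $\sum_ka_ke_k(AZ)t^{N-k}$. Taking $t=w$ gives

$$w^Nf(S+V/w)\ne0.$$

So the real polynomial $z\mapsto f(S+zV)$ has only real zeros $z_j$. Wherever it is positive, its logarithm has second derivative $-\sum_j(z-z_j)^{-2}\le0$. This proves concavity along every segment in the cone.

If $V\succeq0$, then $z\mapsto\log f(S+zV)$ is concave and bounded below on $[0,\infty)$, hence nondecreasing. ∎

We state the main step in a form that also allows some bias.

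**Lemma 4.6.** Suppose that $\mathbb E[\Sigma_{i+1}\mid\mathcal G_i]\preceq\rho_i\hat\Sigma_i$ for deterministic $\rho_i>0$, and let $\rho=\prod_i\rho_i$. Then for every $A\succeq0$,

$$
\mathbb E\log\det(I+A\Sigma_n)\le\log\sum_kc_k\rho^ke_k(A\Sigma).
$$

*Proof.* Define

$$f_i(S)=\sum_k\Big(\prod_{l=i}^{n-1}\rho_l^kb_k(m_l)\Big)e_k(AS).$$

Lemma 4.5 applies to each $f_i$, after absorbing the factors $\rho_l$ into $A$. We get

$$
\begin{aligned}
\mathbb E[\log f_{i+1}(\Sigma_{i+1})\mid\mathcal F_i]
&\le\mathbb E[\log f_{i+1}(\rho_i\hat\Sigma_i)\mid\mathcal F_i]\\
&\le\log\mathbb E[f_{i+1}(\rho_i\hat\Sigma_i)\mid\mathcal F_i]
=\log f_i(\Sigma_i).
\end{aligned}
$$

The first step uses Jensen's inequality given $\mathcal G_i$, followed by monotonicity. The second uses concavity of the logarithm, and the last uses Lemma 4.1(a). Iterating gives $\mathbb E\log f_n(\Sigma_n)\le\log f_0(\Sigma)$, which is the claim. ∎

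*Proof of Theorem 4.2.* Take $\rho_i=1$ and $A=s\Sigma$ in Lemma 4.6. Then $\mathbb E\log\det(I+s\Sigma\Sigma_n)\le\log P(s)$. Tonelli's theorem and (7) give $\mathbb E\,\Phi(\Sigma,\Sigma_n)\le\sum_jr_j$. Substitute this into (4). ∎

### 4.3 Gaussian fitting

Both learners in Theorem 4.3 set $\mu_{i+1}=\bar X_i$ and $\Sigma_{i+1}=\hat\Sigma_i$, so both are unbiased. They differ only in the shape of their models.

Measurably choose an orthogonal matrix $U_i$ that diagonalises $\Sigma_i^{1/2}\Sigma\Sigma_i^{1/2}$, and put $F_i=\Sigma_i^{1/2}U_i$. Then $F_iF_i^\top=\Sigma_i$, and $D_i=F_i^\top\Sigma F_i$ is diagonal. We take

$$p_i=\text{the law of }\ \mu_i+F_i\xi,\tag{8}$$

where $\xi$ has i.i.d. coordinates of mean $0$ and variance $1$, whose law depends only on $i$. Normal coordinates give $\mathcal N(\mu_i,\Sigma_i)$, regardless of $U_i$. For $i=0$ and $i=n$ the coordinates are always normal.

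Let $G_i$ be the sample covariance of the $M_i$ copies of $\xi$ drawn at generation $i$. It is independent of $\mathcal F_i$, and $\Sigma_{i+1}=F_iG_iF_i^\top$. Write $G[T]$ for the principal submatrix on an index set $T$, and define

$$
\beta_{i,k}=\exp\mathbb E\log\det G_i[T]\quad(|T|=k),\qquad
\tilde P(s)=\sum_k\Big(\prod_{i=0}^{n-1}\beta_{i,k}\Big)e_k(\Sigma^2)s^k.
$$

Here $\beta_{i,0}=1$ and $\exp(-\infty)=0$.

**Lemma 4.7.** Every learner of this form has $R-L\le\langle\log P-\log\tilde P\rangle$.

*Proof.* We have $e_k(\Sigma\Sigma_i)=e_k(D_i)$ and

$$e_k(\Sigma\Sigma_{i+1})=e_k(D_iG_i)=\sum_{|T|=k}\det D_i[T]\,\det G_i[T].$$

For nonnegative weights $a_T$, the function $(y_T)\mapsto\log\sum_Ta_Te^{y_T}$ is convex. Drop the terms with $\beta_{i,|T|}=0$ and apply Jensen's inequality to $y_T=\log\det G_i[T]$. For any $w_k\ge0$ with $w_0=1$, this gives

$$
\mathbb E\Big[\log\sum_kw_ke_k(\Sigma\Sigma_{i+1})\,\Big|\,\mathcal F_i\Big]\ge\log\sum_kw_k\beta_{i,k}\,e_k(\Sigma\Sigma_i).
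$$

Iterating from $w_k=s^k$ yields $\mathbb E\log\det(I+s\Sigma\Sigma_n)\ge\log\tilde P(s)$. Now use (7) and equality in (4). ∎

To compute $\beta_{i,k}$, let $\xi^{(j)}\in\mathbb R^{M_i}$ list the $j$th coordinates of the $M_i$ copies of $\xi$. Let $\Pi_j$ project onto the orthogonal complement of $\mathbf 1,\xi^{(1)},\dots,\xi^{(j-1)}$. Gram–Schmidt orthogonalisation gives

$$
\det G_i[\{1,\dots,k\}]=\prod_{j=1}^k\frac{\|\Pi_j\xi^{(j)}\|^2}{m_i}.\tag{9}
$$

If the coordinates have a density and $j\le M_i$, then $\Pi_j$ has rank $M_i-j$ almost surely.

Finally, let $J_s$ be a sum of independent Bernoulli variables with means $u_{r_1}(s),\dots,u_{r_N}(s)$. By (5),

$$\mathbb P(J_s=k)=c_ke_k(\Sigma^2)s^k/P(s).\tag{10}$$

*Proof of Theorem 4.3(a).* The numerators in (9) have laws $\chi^2_{M_i-j}$. The standard digamma inequality $\psi(x)>\log(x-\frac12)$ gives

$$\mathbb E\log\chi^2_\nu=\log2+\psi(\nu/2)\ge\log(\nu-1).\tag{11}$$

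Therefore

$$\beta_{i,k}\ge b_{k+1}(m_i)=b_k(m_i)(1-k/m_i)_+.\tag{12}$$

The function $\phi(x)=\prod_i(1-x/m_i)_+$ is convex, being a product of nonnegative, nonincreasing convex functions. By (10) and (12),

$$\tilde P(s)\ge P(s)\,\mathbb E\phi(J_s)\ge P(s)\,\phi(\mathbb EJ_s).$$

For each $i$, at most $m_i$ of the $r_j$ are nonzero, because $\deg P\le m_i$. Pad the list with zeros if $m_i>N$. The arithmetic–geometric mean inequality gives

$$
1-\frac{\mathbb EJ_s}{m_i}=\frac1{m_i}\sum_{j=1}^{m_i}\frac1{1+sr_j^2}\ge P(s)^{-1/m_i}.
$$

Since $\sum_i1/m_i\le2\tau$, we obtain $\log P-\log\tilde P\le2\tau\log P$. Lemma 4.7 and (7) now give $R-L\le4\tau\sum_jr_j\le4\tau\operatorname{Tr}\Sigma$. ∎

### 4.4 A learner that attains the bound

Gaussian fitting loses because the diagonal of $G_i$ fluctuates, which perturbs the eigenvalues of $\Sigma\Sigma_{i+1}$ at first order. Random signs have constant squares and nearly remove this fluctuation. The *sign learner* uses (8) with coordinates

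$$\sqrt{1-M_i^{-2}}\;\varepsilon+\zeta/M_i\qquad(1\le i\le n-1),$$

where $\varepsilon$ is a fair sign and $\zeta$ is an independent standard normal variable. The small normal part keeps the log-determinants integrable.

Below, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 4.8.** For $1\le i\le n-1$ and $k\le M_i/8$, the sign learner has $\beta_{i,k}\ge b_k(m_i)\,e^{-Ck^2/M_i^2}$.

*Proof.* Write $M=M_i$. Fix $1\le j\le k$ and condition on $\Pi=\Pi_j$, which has rank $\nu=M-j$. Put $Q=I-\Pi$. Let $\varepsilon,\zeta\in\mathbb R^M$ be the sign and normal parts of $\xi^{(j)}$, and let

$$Y=\|\Pi\varepsilon\|^2=M-\|Q\varepsilon\|^2.$$

Then $\mathbb EY=\nu$ and $\operatorname{Var}Y=2\sum_{a\ne b}Q_{ab}^2\le2j$. Also, using $\cosh x\le e^{x^2/2}$,

$$
\mathbb Ee^{\|Q\varepsilon\|^2/4}=\mathbb Ee^{\varepsilon^\top Q\zeta/\sqrt2}\le\mathbb Ee^{\|Q\zeta\|^2/4}=2^{j/2}.
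$$

Markov's inequality gives $\mathbb P(Y<M/2)\le e^{-M/8}2^{j/2}\le e^{-M/16}$.

Let $Y'=\max\{Y,M/2\}$. Then $\mathbb EY'\ge\nu$, $|Y'-\nu|\le|Y-\nu|$ and $Y'/\nu\ge\frac12$. Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge\frac12$,

$$\mathbb E\log Y'\ge\log\nu-2j/\nu^2.$$

We bound $\mathbb E[\log\|\Pi\xi^{(j)}\|^2\mid\varepsilon]$ in two cases.

- If $Y\ge M/2$, it is at least $\log Y'+\log(1-M^{-2})$, because $\log\|x\|$ is subharmonic on the range of $\Pi$.
- If $Y<M/2$, it is at least $\log((\nu-1)/M^2)\ge\log Y'-2\log M$. This follows from (11), because a noncentral $\chi^2_\nu$ variable stochastically dominates a central one.

Altogether,

$$
\begin{aligned}
\mathbb E\log\|\Pi\xi^{(j)}\|^2
&\ge\log\nu-\frac{2j}{\nu^2}+\log(1-M^{-2})-2e^{-M/16}\log M\\
&\ge\log(M-j)-\frac{Cj}{M^2}.
\end{aligned}
$$

Sum over $j\le k$ and use (9), noting that $\prod_{j=1}^k\frac{M-j}{M-1}=b_k(M-1)$. ∎

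*Proof of Theorem 4.3(b).* If $M_*<8$, part (a) gives $R\le5L$, which suffices. Otherwise use the sign learner, and let $h=\lfloor M_*/8\rfloor\ge M_*/16$.

We first relate $\Delta$ to the roots. By (10) and Jensen's inequality,

$$P_0(s)/P(s)\ge\mathbb E[1/c_{J_s}]\ge\exp\Big(\tau\,\mathbb E\binom{J_s}2\Big).$$

Together with (6) and (7), this gives

$$
\frac\Delta\tau\ge\Big\langle\mathbb E\binom{J_s}2\Big\rangle=\sum_{j<k}\frac{r_jr_k}{r_j+r_k}\ge\frac12\sum_k(k-1)r_k\ge\frac h2\sum_{k>h}r_k.\tag{13}
$$

Next apply (12) at generation $0$ and Lemma 4.8 at the other generations. Since $\sum_iM_i^{-2}\le\tau/M_*$, for $k\le h$ we have

$$\prod_i\beta_{i,k}\ge c_ke^{-\eta(k)},\qquad\eta(k)=C(k+\tau k^2)/M_*.$$

By (5), $c_ke_k(\Sigma^2)\ge e_k(r_1^2,\dots,r_h^2)$. Let $J_s'\le J_s$ be the sum of the first $h$ Bernoulli variables in $J_s$. Then

$$
\tilde P(s)\ge\mathbb Ee^{-\eta(J_s')}\prod_{j\le h}(1+sr_j^2)\ge e^{-\mathbb E\eta(J_s)}\prod_{j\le h}(1+sr_j^2),
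$$

where again $r_j=0$ for $j>N$.

Now use Lemma 4.7, the identity $k^2=k+2\binom k2$, the bound $\langle\mathbb EJ_s\rangle=\sum_jr_j\le\operatorname{Tr}\Sigma$, and (13):

$$
R-L\le2\sum_{j>h}r_j+\langle\mathbb E\eta(J_s)\rangle
\le\frac{4\Delta}{\tau h}+\frac C{M_*}\big((1+\tau)\operatorname{Tr}\Sigma+2\Delta\big).
$$

Both $\Delta$ and $\tau\operatorname{Tr}\Sigma$ are at most $L$, which finishes the proof. ∎

> *An unbiased learner trained only on generated data pays at least $\tau\operatorname{Tr}\Sigma$ for the drift of its mean and $\Delta$ for the distortion of its covariance. For Gaussian real data, as $n$ and $M$ grow, the best unbiased learner pays asymptotically no more than their sum.*

## 5 Evaluation of the bound

### 5.1 Three spectra

**One dimension.** Here $\Delta=0$. For Gaussian data of variance $\sigma^2$, Shumailov et al. [1] find that Gaussian fitting has risk $\frac32\tau\sigma^2$ to first order. With $M_i\equiv M$, the sign learner has risk $(1+O(1/n+1/M))\tau\sigma^2$. So in one dimension the constant in (1) is already optimal.

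**Power laws.** Let $\lambda_k=k^{-a}$ with $a>1$, and suppose that $\tau\le\frac12$ and $N\ge2/\tau$. Proposition 4.4 gives, with constants depending on $a$,

$$
L\asymp\begin{cases}\tau^{a-1},&1<a<2,\\ \tau\log(1/\tau),&a=2,\\ \tau,&a>2.\end{cases}
$$

Bound (1) has order $\tau$ throughout, so for $a<2$ the exponent changes.

**Isotropic data.** Here the risk has a limiting profile on the time scale $M/N$.

**Corollary 5.1.** Let $p_0=\mathcal N(0,I_N)$ and $M_i\equiv M$. Suppose that $N\to\infty$, $M/N\to\infty$ and $nN/M\to t\in(0,\infty)$. Then the infimum of $R/N$ over unbiased learners converges to

$$2-\frac4\pi\int_0^1\sqrt{\frac{1-x}x}\;e^{-tx/2}\,dx,$$

and so does $R/N$ for Gaussian fitting.

The limit increases from $0$ to $2$ with $t$. Bound (1), divided by $N$, tends to $0$ throughout this regime.

*Proof.* Since $\tau\to0$, Theorems 4.2 and 4.3(a) reduce the claim to finding the limit of $\Delta/N=2-\langle N^{-1}\log P\rangle$. Uniformly in $k\le N$, we have $\log c_k=-tk^2/(2N)+o(N)$. With $H$ the binary entropy in nats, Stirling's formula gives

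$$
\frac1N\log P(s)\to\max_{0\le x\le1}\Big\{H(x)+x\log s-\frac{tx^2}2\Big\}=\int_0^1\log_+\frac s{\theta(x)}\,dx,
$$

where $\theta(x)=xe^{tx}/(1-x)$. The equality holds because the expression in braces vanishes at $0$ and has the decreasing derivative $\log(s/\theta(x))$. Since $0\le N^{-1}\log P\le\log(1+s)$, dominated convergence applies. Finally, $\langle\log_+(s/\theta)\rangle=4/(\pi\sqrt\theta)$. ∎

### 5.2 Histograms, mixtures and shrinkage

Several common learners return the covariance $(1-1/M_i)\hat\Sigma_i$. These include the empirical distribution, Gaussian maximum likelihood, and a full-covariance Gaussian mixture after any unregularised M-step of EM. Other learners, such as projection onto the leading principal components, return a matrix below $\hat\Sigma_i$. Lemma 4.6 covers both kinds.

**Corollary 5.2.** Let $p_0$ be any distribution with covariance $\Sigma$.

(a) If $\mathbb E[\Sigma_{i+1}\mid\mathcal G_i]=\rho_i\hat\Sigma_i$ for deterministic $\rho_i>0$, then $R\ge\Delta/2$.

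(b) If $\mathbb E[\Sigma_{i+1}\mid\mathcal G_i]\preceq\hat\Sigma_i$ and $K=\lceil1/\tau\rceil+1\le N$, then

$$\mathbb E\,W_2(p_0,p_n)\ge\frac1{80}\Big(K\lambda_K+\sum_{k>K}\lambda_k\Big)^{1/2}.$$

In particular, neither kind of learner improves on the order $\tau^{a-1}$ for the power laws with $1<a<2$.

*Proof.* (a) Put $r=\sum_jr_j\le\operatorname{Tr}\Sigma$. We have $\mathbb E\Sigma_n=\rho\Sigma$, and Lemma 4.6 gives $\mathbb E\,\Phi(\Sigma,\Sigma_n)\le\sqrt\rho\,r$. By (3),

$$R\ge(1+\rho)\operatorname{Tr}\Sigma-2\sqrt\rho\,r\ge\operatorname{Tr}\Sigma-\frac{r^2}{\operatorname{Tr}\Sigma}\ge\operatorname{Tr}\Sigma-r=\frac\Delta2.$$

(b) Work in an eigenbasis of $\Sigma$. Let $x_k=\min\{\lambda_k,\lambda_K\}$, $v=\sum_kx_k$, $D=\operatorname{diag}(x_k/\lambda_k)$ and $A=D\Sigma D$. Then $\operatorname{Tr}A\le v$, and $A\Sigma$ has eigenvalues $x_k^2$.

Given $p_n$, let $(X,Y)$ be an optimal coupling of $p_0$ and $p_n$. Gelbrich's inequality for $D(X-\mu)$ and $Y-\mu_n$ bounds their expected inner product by $\Phi(A,\Sigma_n)$. By Cauchy–Schwarz,

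$$\sqrt v\,W_2(p_0,p_n)\ge\mathbb E[(X-\mu)^\top D(X-Y)\mid p_n]\ge v-\Phi(A,\Sigma_n).$$

By Lemma 4.6 and (7), the right side has expectation at least $\Delta_x/2$, where $\Delta_x$ is $\Delta$ for the spectrum $(x_k)$. The weights $\min\{1,(k-1)\tau\}$ average at least $\frac12$ over $k\le K$, where $x_k$ is constant, and equal $1$ afterwards. Proposition 4.4 therefore gives $\Delta_x\ge v/40$, and the claim follows. ∎

## 6 Discussion and Conclusion

For unbiased learners, the drift of the mean accounts for the order of the optimal risk only when $\Psi=O(\tau\operatorname{Tr}\Sigma)$. Otherwise the covariance dominates, and a richer model class does not remove the loss. On isotropic Gaussian data, keeping the error per coordinate below a small constant for $n$ generations takes a sample size of order $nN$ per generation, whereas (1) demands only order $n$.

The results have three limits. They concern training with no real data after the first generation. Biased learners are covered only as in Corollary 5.2. Sharpness is proved for Gaussian real data, and other distributions may force a larger risk.

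The sign learner shows that the lower bound cannot be raised, but it is not a practical method. Its intermediate models are far from Gaussian, and for anisotropic data it uses $\Sigma$ to choose its axes. When $\Delta\gg\tau\operatorname{Tr}\Sigma$, Gaussian fitting is already asymptotically optimal without this knowledge. We leave open whether a learner that does not know $\Sigma$ can be asymptotically optimal for every spectrum.

## A Appendix

### A.1 Unbiasedness implies (2)

Fix the history and write $M=M_i$. Let $g(x_1,\dots,x_M)$ be the expected output covariance, averaged over all orderings of the input, minus the sample covariance. Unbiasedness says that $g$ has mean zero under $q^{\otimes M}$ whenever $q=\sum_jw_j\delta_{x_j}$.

This mean is a homogeneous polynomial in $w$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $w_1\cdots w_M$ is $M!\,g(x_1,\dots,x_M)$. Hence $g=0$ everywhere. Given $\mathcal G_i$, the ordering of the sample is uniform, which proves the second identity in (2). The same argument proves the first. ∎

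### A.2 Proof of Lemma 4.1

(a) Put $M=m+1$. Let $y_1,\dots,y_M$ be i.i.d. vectors with second moment matrix $B$, and let $\hat B=M^{-1}\sum_jy_jy_j^\top$. By Cauchy–Binet, a $k\times k$ minor of $M\hat B$ is a sum, over $k$-subsets of the sample, of products of two determinants. Expanding both determinants and using independence, each product has expectation $k!$ times the corresponding minor of $B$. So in expectation, every $k\times k$ minor is multiplied by $\binom Mkk!/M^k=b_k(M)$.

Now take $y_j=(1,x_j)$, and consider the minors of size $k+1$ that contain the first row and column. By the Schur complement formula, those of $B$ are the $k\times k$ minors of $S$, and those of $\hat B$ are the $k\times k$ minors of $(m/M)\hat\Sigma$. Thus the expected minors of $\hat\Sigma$ are those of $S$ multiplied by

$$(M/m)^kb_{k+1}(M)=b_k(m).$$

By Cauchy–Binet again, $e_k(AS)$ is linear in the $k\times k$ minors of $S$, which proves (a).

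(b) Write $(m)_k=m(m-1)\cdots(m-k+1)$. For an integer $\ell\ge\max\{m,N\}$, multiply the polynomial by $t^{\ell-N}$ and differentiate $\ell-m$ times. The result is a positive multiple of

$$\sum_{k\le\min\{m,N\}}\frac{(m)_k}{(\ell)_k}\,\alpha_kt^{m-k}.$$

By the Gauss–Lucas theorem it has no zero in the open upper half-plane. Replace $t$ by $mt/\ell$, normalise the leading coefficient to $1$, and let $\ell\to\infty$. The limit is $\sum_kb_k(m)\alpha_kt^{m-k}$, which has no such zero by Hurwitz's theorem. Multiplying by $t^{N-m}$ finishes the proof. ∎

### A.3 Proof of Proposition 4.4

*Upper bound.* With $\phi$ as in Section 4.3, we have $c_k=\prod_{j=0}^{k-1}\phi(j)$. Since $\phi$ is nonincreasing, $c_{|T|}\ge\prod_{k\in T}\phi(k-1)$ for every $T\subseteq\{1,\dots,N\}$. Hence

$$P(s)\ge\prod_k\big(1+s\lambda_k^2\phi(k-1)\big).$$

By (6) and (7), $\Delta\le2\sum_k\lambda_k\big(1-\sqrt{\phi(k-1)}\big)$. Finally, $1-\sqrt{\phi(x)}\le1-\phi(x)\le\min\{1,2\tau x\}$, so $\Delta\le4\Psi$.

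*Lower bound.* Fix $s$ and let $d=\#\{k:s\lambda_k^2\ge1\}$. The ratio $P(s)/P_0(s)$ equals $\mathbb E\,c_{B'}$, where $B'$ is a sum of independent Bernoulli variables with means $u_{\lambda_k}(s)$. This sum stochastically dominates the number $B$ of ones among $d$ fair bits. Since $c_k\le e^{-\tau\binom k2}$,

$$P(s)/P_0(s)\le Z(\tau),\qquad Z(v)=\mathbb E\,e^{-v\binom B2}.$$

Suppose that $d\ge2$, and reweight the bits by $e^{-v\binom B2}/Z(v)$. Given the other bits, each bit then equals one with probability at least $(1+e^{(d-1)v})^{-1}$. Writing $\mathbb E_v$ for the reweighted expectation,

$$-(\log Z)'(v)=\mathbb E_v\binom B2\ge\binom d2\big(1+e^{(d-1)v}\big)^{-2}.$$

The function $g(x)=\int_0^x(1+e^y)^{-2}dy$ is increasing and concave. Integrating over $0\le v\le\tau$ gives

$$
\begin{aligned}
\log\frac{P_0(s)}{P(s)}\ge\frac d2\,g\big((d-1)\tau\big)
&\ge\frac{g(2)}2\min\Big\{d,\binom d2\tau\Big\}\\
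&\ge\frac{g(2)}2\sum_k\mathbf 1\{s\lambda_k^2\ge1\}\min\{1,(k-1)\tau\}.
\end{aligned}
$$

For $d\le1$ the last expression is zero, so the resulting bound holds for all $s$. Since $\langle\mathbf 1\{s\lambda^2\ge1\}\rangle=2\lambda/\pi$, equation (7) gives $\Delta\ge g(2)\Psi/\pi$. The antiderivative $y-\log(1+e^y)+(1+e^y)^{-1}$ shows that $g(2)=0.185\ldots>\pi/20$. ∎
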